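\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\ve}{\varepsilon}
\newcommand{\vmax}{v_{\max}}
\newcommand{\thm}{\theta_{\min}}
\newcommand{\Hs}{H^{\sharp}}
\newcommand{\xs}{\xi^{\sharp}}
\newcommand{\bx}{\bar x}
\newcommand{\hp}{\hat p}
\newcommand{\cL}{\mathcal L_n}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{\bf The debt capacity selected by small noise in a model\\ with bankruptcy risk and currency devaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper studies which equilibria survive as the volatility vanishes, for a sovereign borrower who faces a bankruptcy risk and can devalue at a bounded rate. The interest rate exceeds the growth rate, and either the risk blows up at the bankruptcy threshold or holding the debt at this threshold costs more than bankruptcy. We prove that every limit of stochastic equilibria is an equilibrium in pure strategies of the deterministic game with locally bounded running costs. Its jumps obey a Rankine-Hugoniot condition, which involves the logarithmic mean of the bond prices. When devaluation is expensive, the salvage rate is small and the risk is confined to large debts, this condition determines the limit uniquely and gives a formula for the largest safe debt. If the maturity is short enough and the salvage rate small enough, this debt is strictly below the level predicted by the known deterministic construction. A larger maximal devaluation rate then increases it, although the currency is never devalued in the limit.
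\end{abstract}

\section{Introduction}
We are concerned with the behavior, as $\sigma\to0+$, of the solutions to
\begin{equation}\label{sys}
\begin{cases}
(r+\rho(x))V~=~\rho(x)B+H(x,V',p)+\dfrac{\sigma^2}{2}(x^2V')',\\[8pt]
(r+\lambda+\rho(x)+v(x))\,p~=~r+\lambda+\rho(x)\theta(x)+H_\xi(x,V',p)\,p'+\dfrac{\sigma^2}{2}(x^2p')',
\end{cases}
\end{equation}
\begin{equation}\label{BC}
V(0)=0,\qquad V(x^*)=B,\qquad p(0)=1,\qquad p(x^*)=\theta(x^*).
\end{equation}
This is the system of Capuani, Gilmore and Nguyen \cite{CGN}, written in divergence form. It describes an equilibrium between a sovereign borrower and competitive lenders. The state $x$ is the debt-to-income ratio, $V$ is the borrower's expected cost, and $p$ is the bond price. The borrower pays a fraction $u<1$ of its income and devalues at a rate $v$ bounded by $\vmax$. Bankruptcy arrives at rate $\rho(x)$, or when $x$ reaches $x^*$. It costs $B$, and the lenders recover the fraction $\theta(x)$. A basic question is how much debt such a borrower can safely carry. The deterministic model gives a sharp answer, but this answer is meaningful only if it survives a small amount of noise.

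Models of this type were developed in \cite{NT,BN,BMNP,BJ,MN1,CGN}. Solutions with $\sigma>0$ were obtained in \cite{BMNP,BJ,MN1,CGN}. For $\sigma=0$ and $\rho\equiv0$, equilibria with a continuous value function were constructed directly, in \cite{BMNP} without devaluation and in \cite{MN1,MN2} with it. In these equilibria the safe region ends where the borrower is indifferent between servicing the debt forever and heading for bankruptcy. The closest work to ours is by Bressan and Jiang \cite{BJ}. Without devaluation, and under suitable assumptions, they interpret the possibly discontinuous limit $\sigma\to0$ as an equilibrium of a game with deterministic dynamics. With devaluation, Marigonda and Nguyen \cite[Section 1]{MN2} list this limit as an open problem. Knowing that a limit solves the first order equations would not identify it, nor make it an equilibrium: these equations do not locate the jumps. Moreover, limits of diffusions can in general wait at a point for a random time \cite{BMN}.

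The present paper finds the condition that the noise imposes on the jumps. Under the assumptions {\bf (A1)}--{\bf (A4)} of Section 2, we show that
\begin{itemize}
\item {\it every sequence of stochastic equilibria with $\sigma\to0$ has a subsequence converging to an equilibrium of the deterministic game in pure strategies, with no random waiting;}
\item {\it if the limit debt is held constant at a point $\bx$ where the price drops from $p_-$ to $p_+$, then
\begin{equation}\label{RH0}
(r+\lambda)\bx-1~\leq~(\lambda+\mu+\vmax)\,\bx\cdot\frac{p_--p_+}{\ln p_--\ln p_+}\,,
\end{equation}
with equality if $V$ jumps at $\bx$.}
\end{itemize}
Theorem \ref{main} gives the condition at all other jumps as well. Inequality (\ref{RH0}) says that the borrower, at maximal effort, could roll over its debt at the logarithmic mean of the two prices.

Suppose in addition that devaluation is expensive, that $\rho$ vanishes below an explicit level, and that the salvage rate from this level on is small. Then (Theorem \ref{cap} and Corollary \ref{back})
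\begin{itemize}
\item {\it all stochastic equilibria converge to the same limit. Its safe region is $[0,\min\{x_W,x_A\}]$, where $x_W$ is the point of indifference and $x_A$ is the largest debt allowed by (\ref{RH0});}
\item {\it if $(r+\lambda)L^{-1}(rB)>r-\mu$, where $L$ is the cost of repayment, and the salvage rate is small enough, then $x_A<x_W$. For $\rho\equiv0$ and $\vmax=0$, the equilibrium of \cite{BMNP} is then not a limit of stochastic equilibria;}
\item {\it as long as $x_A<x_W$, a larger $\vmax$ enlarges the safe region and lowers the borrower's cost, although the limit never uses devaluation.}
\end{itemize}
Outside this last setting we prove that the jump condition is necessary, not that it is sufficient or that the limit is unique. Unbounded devaluation rates, which are allowed in \cite{MN2}, are not treated.

Several ideas behind these results are known in economics. Self-fulfilling debt crises are studied in \cite{Calvo,CK,LW}, selection by small Brownian shocks in \cite{FP}, and monetary policy as a protection against such crises in \cite{AAFG,CD}. Our last conclusion can be compared with the numerical finding of \cite{NT}, in a related model, that it is better to give up the option to inflate.

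The proofs must do without monotonicity of $p$ and without a uniform bound on $V'$. We first show that $p$ cannot develop a narrow dip, and then analyze the layers in which it falls. Deriving a jump condition from a viscous layer is classical for conservation laws \cite{Daf}. Here the drift in the layer depends on the unknown control, and the main point is that a jump of $V$ forces maximal effort across the whole layer.

Section 2 describes the model. Section 3 proves the general theorem, and Section 4 computes the debt capacity.

\section{The model and its Hamilton-Jacobi equations}
\subsection{The model}
Let $r$ be the interest rate, $\lambda$ the rate of repayment of the principal, and $\mu$ the growth rate. We assume $0\le\mu<r$, $\lambda\ge0$, $\lambda+\mu>0$, and set
\[
a=r+\lambda,\qquad \kappa=\lambda+\mu,\qquad f(x,u,v,p)=\frac{ax-u}{p}-(\kappa+v)x .
\]
As derived in \cite{CGN}, the debt-to-income ratio is a diffusion with drift $f+\sigma^2x$ and volatility $\sigma x$. The borrower minimizes the running cost $L(u)+c(v)$ plus the bankruptcy cost $B>0$, discounted at rate $r$. We assume the following.
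{\it
\begin{itemize}
\item[{\bf (A1)}] $\theta:[0,x^*]\to\,]0,1]$ is continuous and non-increasing, and locally Lipschitz on $[0,x^*[$.
\item[{\bf (A2)}] $\rho:[0,x^*[\,\to[0,+\infty[$ is non-decreasing and locally Lipschitz, with $\rho(0)=0$.
\item[{\bf (A3)}] $\vmax<+\infty$. The costs $L\in C^2([0,1[)$ and $c\in C^2([0,\vmax[)$ vanish at $0$, have positive first and second derivatives, and tend to $+\infty$ at the right endpoint. We allow $\vmax=0$, meaning that $v\equiv0$, $c(0)=0$ and $c'(0)=+\infty$.
\item[{\bf (A4)}] Either $\rho(x^*-)=+\infty$, or $L(u)+c(v)>rB$ whenever $u+x^*v=(r-\mu)x^*$.
\end{itemize}}
For $\vmax=0$, the second alternative in {\bf (A4)} is the hypothesis of \cite[Theorem 4.3]{BMNP}. We put $\thm=\min\{\theta(x^*),a/(a+\vmax)\}$.

Now let $\sigma=0$, and let $p:[0,x^*]\to[\thm,1]$ be a Borel function. An {\it admissible trajectory} consists of measurable controls and a Carath\'eodory solution of $\dot x=f(x,u,v,p(x))$, up to the first time $T\le+\infty$ when $x\in\{0,x^*\}$. We require $L(u)+c(v)$ to be bounded on compact subsets of $[0,T[$. The borrower's cost and the payoff of a bond are
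\begin{align*}
J&=\int_0^TD_1\cdot\big(L(u)+c(v)+\rho B\big)\,dt+D_1(T)V(x(T)),& D_1(t)&=e^{-\int_0^t(r+\rho)\,ds},\\
\Pi&=\int_0^TD_2\cdot(a+\rho\theta)\,dt+D_2(T)p(x(T)),& D_2(t)&=e^{-\int_0^t(a+\rho+v)\,ds}.
\end{align*}
The terminal terms are given by (\ref{BC}), and are absent if $T=+\infty$.

\begin{definition}\label{eq}
A pair $(V,p)$ satisfying (\ref{BC}) is a deterministic equilibrium in pure strategies if there is a feedback $(u^*(x),v^*(x))$ and, for each $y\in\,]0,x^*[$, an admissible trajectory from $y$ generated by it, such that:
\begin{itemize}
\item[(i)] this trajectory minimizes $J$ among all admissible trajectories from $y$, and $J=V(y)$;
\item[(ii)] along it, $\Pi=p(y)$;
\item[(iii)] its part after any time $t<T$ is the trajectory assigned to $x(t)$.
\end{itemize}
\end{definition}

\subsection{The Hamilton-Jacobi equations}
Define
\[
H(x,\xi,p)=\min_{u,v}\big\{L(u)+c(v)+\xi f(x,u,v,p)\big\}.
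\]
The minimizers are $\tilde u=(L')^{-1}(\max\{\xi/p,L'(0)\})$ and $\tilde v=(c')^{-1}(\max\{x\xi,c'(0)\})$. In (\ref{sys}), $v(x)$ is the value of $\tilde v$ at $\xi=V'(x)$. The Hamiltonian of \cite{CGN} is $H+\sigma^2x\xi$. We write
\[
\ell=L(\tilde u)+c(\tilde v),\qquad b=f(x,\tilde u,\tilde v,p)
\]
for the optimal running cost and drift, as functions of $(x,\xi,p)$, and
\[
E(x,V)=(r+\rho)V-\rho B,\qquad g(x,p,v)=(a+\rho+v)p-a-\rho\theta .
\]
For $\sigma=0$ the system becomes
\begin{equation}\label{sys0}
H(x,V',p)=E(x,V),\qquad b\,p'=g(x,p,\tilde v).
\end{equation}

A {\it solution} of (\ref{sys})--(\ref{BC}) is continuous on $[0,x^*]$ and $C^2$ on $]0,x^*[$, with $p>0$. If $L''$ and $c''$ are bounded away from zero, a solution exists for every $\sigma>0$ when $\rho\equiv0$ (\cite[Theorem 3.1]{BMNP}, \cite[Theorem 3.1]{MN1}), and also when $\rho\in C^1$, $\rho(x^*-)=+\infty$ and $\theta(0)=1$ (\cite[Theorem 3.1]{CGN}).

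\begin{lemma}\label{bounds}
Every solution satisfies $0\le V\le B$, $V'\ge0$ and $\thm\le p\le1$. In particular $E\le rB$.
\end{lemma}
\begin{proof}
One has $E\le0$ at an interior local maximum of $V$, and $E\ge0$ at an interior local minimum. The same holds for $g$ and $p$. This gives the bounds. If $V$ were not monotone, it would have a local maximum $y_1$ and a local minimum $y_2>y_1$ with $V(y_1)>V(y_2)$. But then $V(y_1)\le\frac{\rho(y_1)B}{r+\rho(y_1)}\le\frac{\rho(y_2)B}{r+\rho(y_2)}\le V(y_2)$.
\end{proof}

The drift at maximal effort and the {\it critical price} at which it vanishes are
\[
b_\infty(x,p)=f(x,1,\vmax,p)=(\kappa+\vmax)\,x\Big(\frac{q(x)}p-1\Big),\qquad q(x)=\frac{ax-1}{(\kappa+\vmax)x}\,.
\]
As in \cite{BMNP,MN2}, we also use $\Hs(x,p)=\sup_{\xi\ge0}H(x,\xi,p)$.

\begin{lemma}\label{Ham}
For $x\in\,]0,x^*]$, $p\in\,]0,1]$ and $\xi\ge0$, the following hold.
\begin{itemize}
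\item[(i)] $H$ is $C^1$ and concave in $\xi$, with $H=\ell+\xi b$, $H_\xi=b>b_\infty$ and $H_p=(\tilde u-ax)\xi/p^2$.
\item[(ii)] As $\xi\to+\infty$, locally uniformly in $(x,p)$, one has $\ell\to+\infty$ and $\ell+\xi(b-b_\infty)=o(\xi)$.
\item[(iii)] $\Hs$ is continuous with values in $]0,+\infty]$, and finite exactly when $p>q(x)$. In that region $b$ has a unique zero $\xs(x,p)$, which is continuous, and $\Hs$ is $C^1$ with $\Hs_p<0$. Moreover, $f(x,u,v,p)=0$ implies $L(u)+c(v)\ge\Hs(x,p)$.
\item[(iv)] Let $E(\bx,A)\ge\Hs(\bx,P)$ and $\delta>0$. There is $\delta'>0$ such that $E(x,V)-H(x,\xi,p)\ge\delta'(1+\xi)$ for $(x,V,p)$ near $(\bx,A,P)$ and $|\xi-\xs(\bx,P)|\ge\delta$. If $E(\bx,A)>\Hs(\bx,P)$, this holds for all $\xi\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from the uniqueness of the minimizers. For (ii), note that $\tilde u\to1$ and
\[
\ell+\xi(b-b_\infty)=\min_{u,v}\Big\{L(u)+c(v)+\xi\Big(\frac{1-u}p+x(\vmax-v)\Big)\Big\}.
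\]
If $p\le q(x)$ then $H\ge\ell$, so $\Hs=+\infty$. If $p>q(x)$, then $b$ is first constant and at least $(r-\mu)x$, and then decreases strictly to $b_\infty<0$. Hence the maximizer $\xs>0$ is unique, and $\Hs_p=H_p=-(\kappa+\tilde v)x\xs/p<0$. Continuity at $p=q(x)$ holds because $\Hs$ is lower semicontinuous. The last claim in (iii) follows from the definition of $H$. Part (iv) follows from continuity for bounded $\xi$, and from $H=(b_\infty+o(1))\xi$ for large $\xi$.
\end{proof}

We call a triple $(x,A,P)$ {\it slack} if $E(x,A)<\Hs(x,P)$, and a {\it rest state} if $E(x,A)=\Hs(x,P)$. At a rest state, $g^\sharp$ denotes the value of $g$ for $\xi=\xs$. A rest state with $g^\sharp=0$ is {\it stationary}. In that case, keeping the debt at $x$ forever gives $J=A$ and $\Pi=P$. The stationary states form a relatively closed set.

\section{Equilibria selected by vanishing volatility}
\subsection{The selection theorem}
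The logarithmic mean is $\Lambda(s,t)=(s-t)/(\ln s-\ln t)$, with $\Lambda(s,s)=s$.

\begin{theorem}\label{main}
Assume {\bf (A1)}--{\bf (A4)}. Let $(V_n,p_n)$ be solutions of (\ref{sys})--(\ref{BC}) with $\sigma_n\to0$. Along a subsequence, they converge outside a countable set to a pair $(V,p)$ which has one-sided limits $V_\pm,p_\pm$ at every point of $]0,x^*[$, and satisfies the following.
\begin{itemize}
\item[(i)] $(V,p)$ is a deterministic equilibrium in pure strategies. Each equilibrium trajectory is strictly monotone up to some time in $[0,T]$, and constant afterwards.
\item[(ii)] Let $V$ or $p$ jump at $\bx\in\,]0,x^*[$, and set $\hp(\bx)=\limsup_{n\to\infty,\,y\to\bx}p_n(y)$. Then
\begin{equation}\label{RH}
\min\big\{p_-\,,\ \Lambda(\hp(\bx),p_+)\big\}~\ge~q(\bx),\qquad\text{with equality if $V$ jumps at $\bx$.}
\end{equation}
Moreover, $\hp(\bx)=\max\{p_-,p_+\}$ unless the debt moves away from $\bx$ on both sides.
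\end{itemize}
\end{theorem}

If the debt is held at $\bx$ and $p_->p_+$, the proof gives $\hp(\bx)=p_-$, and (\ref{RH}) becomes (\ref{RH0}). The existence results quoted in Section 2.2 yield the following consequence.

\begin{corollary}
Assume {\bf (A1)}--{\bf (A3)}, with $L'',c''$ bounded away from zero, $\rho\in C^1$, $\rho(x^*-)=+\infty$ and $\theta(0)=1$. Then the deterministic game with bankruptcy risk and devaluation has an equilibrium in pure strategies.
\end{corollary}

\subsection{Estimates at the viscous scale}
Write $\ve=\sigma_n^2/2$ and $\xi_n=V_n'$. Let $b_n,\ell_n,g_n,E_n$ be evaluated along $(V_n,p_n)$, and set $\cL\psi=\ve(x^2\psi')'+b_n\psi'$. The system gives
\begin{equation}\label{visc}
\ve(x^2\xi_n)'=E_n-H(x,\xi_n,p_n),\qquad \cL V_n=E_n-\ell_n,\qquad \cL p_n=g_n .
\end{equation}
Unless stated otherwise, we work on a compact subset of $]0,x^*[$, where $b_n,g_n,E_n$ are bounded. The index $n$ is large, and $C,\delta,\eta,R$ are constants independent of $n$. All statements also apply to subsequences. We shall use five elementary facts.
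\begin{itemize}
\item[(F1)] For $z=x^2\xi_n$ and for $z=x^2p_n'$ one has $\ve|z'|\le C(1+|z|)$. Hence $1+|z|$ changes by a bounded factor over a distance $O(\ve)$. Since $V_n,p_n$ are bounded, the mean value theorem then gives $\ve|z|\le C$.
\item[(F2)] If $\ve z'=-\beta z+O(1)$ with $\beta\ge\delta>0$ on $[s,t]$, then $|z(x)|\le C+|z(s)|e^{-\delta(x-s)/\ve}$. Thus $b_n\ge\delta$ on $[s,t]$ implies $|p_n(x)-p_n(s)|\le C(|x-s|+\ve|p_n'(s)|)$. If $b_n\le-\delta$, the same holds with $t$ in place of $s$.
\item[(F3)] If $p_n\ge q+\delta$ on $[s,t]$, then $\ve(x^2\xi_n)'\ge\xi_n/C-C$. Hence $V_n(t)-V_n(s)\le C(t-s+\ve\xi_n(t))$.
\item[(F4)] If $H(x,\zeta,p_n)>E_n$ on an interval, then $\xi_n$ can cross the level $\zeta$ there only downward.
\item[(F5)] If $\cL\psi\le0$ on $[s,t]$ and $\psi'(t)\ge0$, then $\psi'\ge0$ on $[s,t]$. This follows by an integrating factor.
\end{itemize}

A sequence $y_n\to\bx\in\,]0,x^*[$ is {\it flat} if $\ve p_n'(y_n)\to0$. It has {\it state} $(\bx,A,P)$ if $(V_n,p_n)(y_n)\to(A,P)$. By (F1), $p_n$ varies by $o(1)$ within a distance $O(\ve)$ of a flat sequence. If $y_n$ is not flat then, along a subsequence, $p_n$ takes both values $p_n(y_n)\pm\delta$ within a distance $\ve$ of $y_n$, for some $\delta>0$.

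\begin{lemma}\label{flat}
Let $y_n$ be flat with state $(\bx,A,P)$, and let $P>q(\bx)$. Then $\ve\xi_n(y_n)\to0$ and $E(\bx,A)\le\Hs(\bx,P)$. In case of equality, $\liminf\xi_n(y_n)\ge\xs(\bx,P)$.
\end{lemma}
\begin{proof}
For any fixed $R$, the differential inequality in (F3) holds on $[y_n,y_n+R\ve]$. Since $\ve\xi_n\le C$, this gives $\limsup\ve\xi_n(y_n)\le Ce^{-R/C}$, and the first claim follows.

Suppose $E(\bx,A)>\Hs(\bx,P)$. Let $U$ be a small closed ball around the state, and let $[s_n,y_n]$ be the maximal interval on which $(x,V_n,p_n)\in U$. There $\ve(x^2\xi_n)'\ge\delta'(1+\xi_n)$ by Lemma \ref{Ham}(iv). Integrating, we find that $y_n-s_n\to0$ and $V_n(y_n)-V_n(s_n)\to0$. Moreover $x^2\xi_n\ge\delta'(x-s_n)/\ve$, so $b_n\le-\delta$ on $[s_n+R\ve,y_n]$ for a fixed large $R$. By (F2) and (F1), $p_n(s_n)\to P$. This contradicts maximality.

Finally, assume equality and $\xi_n(y_n)\le\xs-\delta$ along a subsequence. For fixed $R$ we have $(V_n,p_n)\to(A,P)$ on $[y_n-R\ve,y_n]$, and Lemma \ref{Ham}(iv) gives $\ve x^2\xi_n'\ge\delta'/2$ there. For large $R$ this contradicts $\xi_n\ge0$.
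\end{proof}

\begin{lemma}\label{near}
Let $(\bx,A,P)$ be a rest state and $\delta>0$. It has a neighborhood $U$ with the following property. If $(x,V_n,p_n)\in U$ on an open interval $I$ for all large $n$, then on each compact subset of $I$ one has $|\xi_n-\xs(\bx,P)|\le\delta$ for large $n$.
\end{lemma}
\begin{proof}
By Lemma \ref{Ham}(iv), $\ve x^2\xi_n'\ge\delta'/2$ wherever $|\xi_n-\xs|\ge\delta$. A value below $\xs-\delta$ makes $\xi_n$ negative at a distance $O(\ve)$ to the left. A value above $\xs+\delta$ makes $\xi_n$ grow at a rate at least $1/(C\ve)$ up to the right end of $I$, contradicting $V_n\le B$.
\end{proof}

\begin{lemma}\label{prop}
Let $y_n$ be flat with state $(\bx,A,P)$, and let $\zeta>0$ satisfy $H(\bx,\zeta,P)>E(\bx,A)$. There are $\eta,\delta>0$ and $R\ge0$ such that:
\begin{itemize}
\item[(i)] if $\xi_n(y_n)\le\zeta$, then $\xi_n\le\zeta$ and $|p_n-P|\le C|x-\bx|+o(1)$ on $[y_n,\bx+\eta]$, and $b_n\ge\delta$ on $[y_n+R\ve,\bx+\eta]$. One can take $R=0$ if $b(\bx,\zeta,P)>0$;
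\item[(ii)] if $\xi_n(y_n)\ge\zeta$ and $b(\bx,\zeta,P)<0$, then $b_n\le-\delta$ and $|p_n-P|\le C|x-\bx|+o(1)$ on $[\bx-\eta,y_n]$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Take $\zeta_1=\zeta$ if $b(\bx,\zeta,P)>0$, and $\zeta_1$ slightly below $\xs$ otherwise. In a neighborhood $U$ of the state, $H-E\ge\delta$ for $\xi\in[\zeta_1,\zeta]$, and $b\ge\delta$ for $\xi\le\zeta_1$. As long as $(x,V_n,p_n)\in U$, we thus have $\xi_n\le\zeta$, and $\xi_n\le\zeta_1$ after a distance $R\ve$. By (F1) and (F2), $(V_n,p_n)$ moves by at most $C|x-y_n|+o(1)$. It therefore stays in $U$ over a fixed distance.

(ii) To the left of $y_n$ one has $V_n\le A+o(1)$. As long as $(x,p_n)$ is near $(\bx,P)$, (F4) gives $\xi_n\ge\zeta$, hence $b_n\le-\delta$. We conclude by (F2).
\end{proof}

The next lemma says that if the price falls and then levels off at a slack state, the layer is over.

\begin{lemma}\label{plateau}
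Let $y_n$ be flat with a slack state $(\bx,A,P)$. If $P=q(\bx)$, assume also $p_n'(y_n)=0$. Suppose there are $s_n<y_n$ with $s_n\to\bx$, $\liminf p_n(s_n)>P$ and $p_n\ge P-o(1)$ on $[s_n,y_n]$. Then $p_n(t_n)\to P$ whenever $t_n\ge y_n$ and $t_n\to\bx$.
\end{lemma}
\begin{proof}
We may pass to subsequences. If $P<q(\bx)$, then $b_n\ge\delta$ while $p_n$ is near $P$, and (F2) applies. If $P>q(\bx)$, choose $\zeta>\xs$ with $H(\bx,\zeta,P)>E(\bx,A)$. Case (ii) of Lemma \ref{prop} is excluded by the assumption on $s_n$, so case (i) applies. If $P=q(\bx)$ and $\xi_n(y_n)$ is bounded, case (i) applies with $\zeta$ large.

It remains to exclude that $P=q(\bx)$ and $\xi_n(y_n)\to+\infty$. Choose $\zeta$ such that $\ell\ge rB+1$ for $\xi\ge\zeta$. Choose $\delta$ so small that $\liminf p_n(s_n)>P+\delta$ and $H(x,\zeta,p)>rB$ for $|x-\bx|,|p-P|\le\delta$. Replace $s_n$ by the last point before $y_n$ where $p_n=P+\delta$, so that $p_n'(s_n)\le0$. On $[s_n,y_n]$ we have $\xi_n\ge\zeta$ by (F4), hence $\cL V_n\le-1$. Applying (F5) to $KV_n\pm p_n$, with $K$ a bound for $|g_n|$, we get $|p_n'|\le K\xi_n$. Since $\int\xi_n\le B$ and the interval shrinks, Lemma \ref{Ham}(ii) gives
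\[
\int_{s_n}^{y_n}(b_n-b_\infty)|p_n'|\,dx~\le~K\int_{s_n}^{y_n}(b_n-b_\infty)\xi_n\,dx~\to~0 .
\]
Integrating $\cL p_n=g_n$ now yields
\[
\ve s_n^2\,p_n'(s_n)=\int_{s_n}^{y_n}b_np_n'\,dx+o(1)~\to~-\int_P^{P+\delta}b_\infty(\bx,p)\,dp~>~0,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{nodip}
If $s_n<y_n<t_n$ all tend to $\bx$, then $p_n(y_n)\ge\min\{p_n(s_n),p_n(t_n)\}-o(1)$.
\end{lemma}
\begin{proof}
Suppose this fails by a fixed $\delta$ along a subsequence. Replace $t_n$ by a maximum point of $p_n(x)-(x-t_n)^2/\sqrt\ve$ on $[y_n,x^*]$. The new sequence is interior, tends to $\bx$, is flat, and does not have a smaller price. Then replace $y_n$ by a minimum point of $p_n$ on $[s_n,t_n]$. We may assume that $y_n$ and $t_n$ have states $(\bx,A,P)$ and $(\bx,A',P')$, with $A\le A'$ and $P'\ge P+\delta$. The first state is slack. This is clear if $P\le q(\bx)$, and otherwise Lemma \ref{flat} gives $E(\bx,A)\le E(\bx,A')\le\Hs(\bx,P')<\Hs(\bx,P)$. Lemma \ref{plateau} now yields $P'=P$, a contradiction.
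\end{proof}

\subsection{Structure of the limit}
By Helly's theorem we may assume that $V_n$ converges pointwise. Denote by $V_\pm$ the one-sided limits of its limit. By the compactness of $\Gamma$-convergence \cite[Theorem 8.5]{DM}, applied to $-p_n$, we may also assume that every $x\in\,]0,x^*[$ has a {\it peak sequence}: $m_n\to x$ with $p_n(m_n)\to\hp(x)$. Peak sequences are flat, since otherwise $p_n$ would exceed $\hp(x)+\delta$ nearby.

Fix $\bx$ and $\delta>0$. By Lemma \ref{nodip}, if $s<y<t$ are close enough to $\bx$, then
\[
\liminf p_n(y_n)\ge\min\{\hp(s),\hp(t)\}-\delta\qquad\text{for all }y_n\to y .
\]
Choosing $s,t$ on one side of $\bx$, where $\hp$ is close to its upper limit from that side, we see that $\hp$ has one-sided limits $p_\pm$. Choosing them on opposite sides, we get
\begin{equation}\label{squeeze}
\min\{p_-,p_+\}\le\liminf p_n(y_n)\le\limsup p_n(y_n)\le\hp(\bx)\qquad\text{for all }y_n\to\bx .
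\end{equation}
Define $(V,p)$ by (\ref{BC}) at the endpoints, and elsewhere by
\begin{equation}\label{conv}
(V,p)(\bx)=\begin{cases}(V_-,p_-)&\text{if }p_->\max\{p_+,q(\bx)\},\\ (V_+,p_+)&\text{otherwise.}\end{cases}
\end{equation}
Call a point {\it regular} if $V$ and $\hp$ are continuous there. All but countably many points are regular. Every sequence tending to a regular point $x$ has state $(x,V(x),p(x))$, and is therefore flat. By a diagonal argument, given any $\bx$ and a peak sequence $m_n$, there are flat sequences $x_n^-<m_n<x_n^+$ with the {\it one-sided states} $(\bx,V_\pm,p_\pm)$.

\begin{lemma}\label{side}
Consider a side of $\bx$ on which $p_\pm>q(\bx)$. Then $V$ is Lipschitz on a one-sided neighborhood, including $\bx$ itself. Moreover, $V_n(m_n)\to V_\pm$ for every peak sequence, and
\begin{equation}\label{ceil}
E(\bx,V_\pm)\le\Hs(\bx,\hp(\bx)).
\end{equation}
Consequently, each one-sided state is either slack or a rest state. In the second case it equals $(\bx,V(\bx),p(\bx))$, and $p(\bx)=\hp(\bx)$.
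\end{lemma}
\begin{proof}
By (\ref{squeeze}), (F3) and Lemma \ref{flat}, $V$ satisfies a uniform Lipschitz bound between regular points near $\bx$ on this side. Between $m_n$ and $x_n^\pm$ we have $p_n\ge p_\pm-o(1)$, so the same estimates give $V_n(m_n)\to V_\pm$. Lemma \ref{flat} then gives (\ref{ceil}). In particular $V_-=V_+$ if both $p_-$ and $p_+$ exceed $q(\bx)$, and (\ref{conv}) shows that $V(\bx)=V_\pm$. The last assertions follow from (\ref{ceil}), $p_\pm\le\hp(\bx)$, $\Hs_p<0$ and (\ref{conv}).
\end{proof}

Let $\Omega^\pm$ be the set of points having a neighborhood on which $\pm b_n\ge\delta$, for some $\delta>0$ and all large $n$. Put $\Omega=\Omega^+\cup\Omega^-$. The {\it terminal point} of a component of $\Omega^+$ is its right endpoint, and that of a component of $\Omega^-$ is its left endpoint. On $\Omega$ we have a standard singular perturbation problem.

\begin{lemma}\label{smooth}
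$(V_n,p_n)\to(V,p)$ in $C^1_{\rm loc}(\Omega)$, and the limit solves (\ref{sys0}) with $\pm b>0$ on $\Omega^\pm$.
\end{lemma}
\begin{proof}
By (F1) and (F2), $p_n'$ is locally bounded. The same comparison bounds $\xi_n$, because $\ve(x^2\xi_n)'=E_n-\ell_n-b_n\xi_n$ and $\ell=o(\xi)$. Differentiating $e_n=E_n-H(x,\xi_n,p_n)$, we obtain $\ve x^2e_n'=-b_ne_n+O(\ve)$. Hence $e_n\to0$ locally uniformly. The equation $H=E$ has at most one root $\xi$ with a given sign of $b$, so $\xi_n$ converges locally uniformly to this root. Then $b_n$ and $g_n$ converge locally uniformly, and variation of constants in $\cL p_n=g_n$ gives $p_n'\to g/b$.
\end{proof}

The next two lemmas exclude random waiting.

\begin{lemma}\label{gneg}
If a one-sided state $(\bx,A,P)$ is a rest state, then $g^\sharp\le0$.
\end{lemma}
\begin{proof}
We know that $P=\hp(\bx)$. We claim that $\hp(x)\le P+K|x-\bx|$ near $\bx$, for some $K$. This is clear on a side with $p_\pm<P$. On a side with $p_\pm=P$, the one-sided state is $(\bx,A,P)$ and $V$ is Lipschitz. The claim then follows from (\ref{ceil}) at the point $x$, and from $\Hs_p<0$.

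For small $h>0$, set $\varphi(x)=(K+1)\big(\sqrt{(x-\bx)^2+h^2}-h\big)$. Then $\hp-\varphi$ has a local maximum at a point $x_h$ with $|x_h-\bx|\le(K+1)h$ and $\hp(x_h)\ge P$. The functions $p_n-\varphi-(x-x_h)^2$ have local maxima along a peak sequence $m_n\to x_h$, and there
\[
g_n=\cL p_n\le b_n\,\varphi'(x_h)+o(1).
\]
Suppose $x_h=\bx$ for some $h$. Then $\varphi'(x_h)=0$, while Lemmas \ref{side} and \ref{flat} give $\liminf\xi_n(m_n)\ge\xs$. Since $g$ increases with $v$, we get $g^\sharp\le0$. Otherwise $x_h$ lies on a side with $p_\pm=P$. Let $n\to\infty$ and then $h\to0$. By Lemma \ref{near}, $b_n(m_n)\to0$ and $g_n(m_n)\to g^\sharp$. Since $|\varphi'|\le K+1$, again $g^\sharp\le0$.
\end{proof}

\begin{lemma}\label{term}
If $\bx\in\,]0,x^*[$ is the terminal point of a component of $\Omega$, then the one-sided state $(\bx,A,P)$ from this component is stationary.
\end{lemma}
\begin{proof}
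{\bf 1.} We first show that $P>q(\bx)$ for a component of $\Omega^-$. On it $b_\infty<b<0$, so $p>q$ and $P\ge q(\bx)$. Suppose $P=q(\bx)$. As $x\to\bx+$ we then have $b\to0$, $V'\to+\infty$ and $g\to G:=g(\bx,P,\vmax)$. If $G>0$, then $p'=g/b\to-\infty$, contradicting $p>q$. Hence $G\le0$. There is thus $C_0$ such that, for all small $\eta$ and all controls,
\[
g\le C_0\eta\quad\text{and}\quad -f\le C_0\eta\qquad\text{on }\ Q=\{|x-\bx|\le\eta,\ \thm\le p\le P+\eta\}.
\]
Set $N=8C_0B$, and choose $\zeta$ such that $\ell\ge rB+N$ for $\xi\ge\zeta$. Then choose $\eta$ so small that $H(x,\zeta,p)>rB$ on $Q$. Fix $y\in\,]\bx,\bx+\eta[$ in the component, with $V'(y)>\zeta$ and $p(y)<P+\eta/4$.

Let $[s_n,y]$ be the maximal interval on which $(x,p_n)\in Q$. There $\xi_n\ge\zeta$ by (F4), so $\cL V_n\le-N$. With $K=2C_0\eta/N$, both $\psi=KV_n+p_n$ and $\psi=KV_n-x$ satisfy $\cL\psi<0$. By (\ref{sys0}), their limits satisfy $b\psi'<0$ at $y$. Hence $\psi'(y)>0$ for large $n$, and (F5) gives
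\[
p_n(s_n)-p_n(y)\le KB=\eta/4,\qquad y-s_n\le\eta/4 .
\]
This contradicts maximality.

{\bf 2.} The derivative $V'$ is bounded near $\bx$ in the component. On $\Omega^-$ this follows from Step 1, and on $\Omega^+$ from $\ell\le H=E\le rB$. Suppose the state is slack. Then $V'$ tends to a root $\xi_0$ of $H=E$ at which $b\ne0$. Let $y_n\to\bx$ inside the component, so slowly that the $C^1$ distance between $(V_n,p_n)$ and $(V,p)$ tends to zero between $y_n$ and a fixed point of the component. Apply Lemma \ref{prop}, with $\zeta$ slightly above $\xi_0$ for $\Omega^+$ and slightly below $\xi_0$ for $\Omega^-$. It gives $\bx\in\Omega$, which is false.

{\bf 3.} We thus have a rest state, and $V'\to\xs$, $b\to0$, $g\to g^\sharp$. The function $\Gamma(x)=\Hs(x,p(x))-E(x,V(x))$ is positive on the component and tends to $0$ at $\bx$. Near $\bx$ it satisfies $\Gamma'=\Hs_p\,g/b+O(1)$ a.e. If $g^\sharp<0$, then $\Gamma'$ has the sign of $b$, and $\Gamma$ increases toward $\bx$. This is impossible, so $g^\sharp=0$ by Lemma \ref{gneg}.
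\end{proof}

The right side of $\bx$ is {\it outgoing} if $]\bx,\bx+\eta[\,\subset\Omega^+$ for some $\eta>0$. The left side is outgoing if $]\bx-\eta,\bx[\,\subset\Omega^-$.

\begin{lemma}\label{class}
Let $\bx\in\,]0,x^*[\,\setminus\Omega$. Each side of $\bx$ whose state is not stationary is outgoing.
\end{lemma}
\begin{proof}
Let $I$ be an open interval adjacent to $\bx$ on this side, in which no one-sided state is stationary. We claim that $\Omega$ is dense in $I$. Suppose an open interval $I'\subset I$ is disjoint from $\Omega$.

Assume that some one-sided state in $I'$ is slack. Then the state is also slack at a regular point $y\in I'$ where $V$ is differentiable. By the mean value theorem and a diagonal argument, there are $y_n\to y$ with $\xi_n(y_n)\to V'(y)$. If $H>E$ at some $\zeta>V'(y)$, Lemma \ref{prop}(i) applies. Otherwise $p(y)>q(y)$, and Lemma \ref{prop}(ii) applies with $\zeta$ slightly above $\xs$. In both cases $I'$ meets $\Omega$.

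Hence all one-sided states in $I'$ are rest states, and $g^\sharp<0$ by Lemma \ref{gneg}. By Lemma \ref{side}, all points of $I'$ are regular. Lemma \ref{near} gives $b_n\to0$ and $g_n\to g^\sharp$ locally uniformly. For $y\in I'$ and large $K$, the function $p_n+K(x-y)^2$ has a local minimum in a fixed compact subset of $I'$. There $g_n=\cL p_n\ge-o(1)$, a contradiction. This proves the claim.

By Lemma \ref{term}, a component of $\Omega$ that meets $I$ cannot have its terminal point in $I\cup\{\bx\}$. It is therefore directed away from $\bx$ and reaches the far end of $I$. By density it contains $I$.
\end{proof}

\begin{lemma}\label{ends}
There are $M,K,\gamma>0$ such that $\xi_n\le M$ and $1-p_n\le Kx^\gamma$ on a fixed neighborhood of $0$. If $]\alpha,x^*[\,\subset\Omega^+$ for some $\alpha<x^*$, then $(V,p)(x^*-)=(B,\theta(x^*))$.
\end{lemma}
\begin{proof}
{\bf 1.} Fix $x_1\in\,]0,x^*[$ with $ax_1\le1/4$. On $]0,x_1]$ we have $H\le L(1/2)-\xi/4$. Set $M=8(L(1/2)+\rho(x_1)B)$. Then $\xi_n\ge M$ implies $\ve x^2\xi_n'\ge\xi_n/16$. Since $V_n\le B$, this forces $\xi_n\le M$ on $]0,x_1/2]$ for large $n$. Thus $\tilde v=0$ on a fixed interval $]0,x_2]$, where
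\[
(\cL-a)(1-p_n)\ge-\rho\ge-Cx,\qquad (\cL-a)x^\gamma\le-\frac a2x^\gamma\quad\text{for }\gamma=\thm/4 .
\]
The maximum principle gives $1-p_n\le Kx^\gamma$ for large $K$.

{\bf 2.} Let $\rho(x^*-)=+\infty$. On $\Omega^+$ one has $E=H\ge0$, so $\rho(B-V)\le rB$ and $V(x^*-)=B$. Suppose $\limsup_{x\to x^*}p>P>\theta(x^*)$. Near $x^*$, $g>0$ whenever $p\ge P$. At some point $y$ in this region we have $p(y)>P$, hence $p'(y)>0$, and the same holds for $p_n$. At a first zero of $p_n'$ after $y$ we would have $g_n\le0$, which is impossible. So $p_n(x^*)>P$, contradicting (\ref{BC}). The lower limit is treated symmetrically.

If $\rho$ is bounded, {\bf (A4)} gives $\Hs(x^*,1)>rB$. All limit states at $x^*$ are then slack, so $b\ge\delta$ near $x^*$ and $(V,p)$ is Lipschitz there. Since $g_n$ and $E_n$ are now bounded up to $x^*$, Lemma \ref{prop}(i) holds on $[y_n,x^*]$, with $y_n\to x^*$ chosen as in Step 2 of Lemma \ref{term}. Hence $V_n$ and $p_n$ vary by $o(1)$ on this interval.
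\end{proof}

\subsection{Proof of Theorem \ref{main}}
The convergence has been established. Three steps remain.
\medskip

\noindent{\bf Step 1. The equilibrium trajectories.} On $\Omega$, use the feedback $(\tilde u,\tilde v)$ with $\xi=V'$, and follow $\dot x=b$ toward the terminal point. At a point whose state is stationary, use $\xi=\xs$ and stay forever. By Lemmas \ref{term} and \ref{side}, an interior terminal point is of this kind, and $(V,p)$ is continuous there along the trajectory.

At any other point $\bx$, the side selected in (\ref{conv}) is outgoing by Lemma \ref{class}. We leave $\bx$ on that side, where $V'$ is bounded: on the right because $\ell\le rB$, and on the left because $p_->q(\bx)$. The departure takes finite time. Indeed, at a slack state $b$ has a nonzero limit, and at a rest state $g^\sharp<0$, so that $\int dx/|b|=\int|p'/g|\,dx<+\infty$.

These trajectories are admissible and satisfy (iii) of Definition \ref{eq}. Along them,
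\[
\frac d{dt}V(x(t))=E-\ell,\qquad \frac d{dt}p(x(t))=g .
\]
Integrating and using Lemma \ref{ends}, we obtain $J=V(x(0))$ and $\Pi=p(x(0))$.
\medskip

\noindent{\bf Step 2. Optimality.} The equation $H(x,V',p)=E$ holds a.e. On $\Omega$ this is Lemma \ref{smooth}. By Lemma \ref{class}, all but countably many other points are regular and stationary, and there $V'=\xs$ by Lemma \ref{near}.

Take any admissible trajectory, and set $\phi(t)=V(x(t))$. Fix $t_0<T$ and $\bx=x(t_0)$, and write
\[
\phi(t)=V(\min\{x(t),\bx\})+V(\max\{x(t),\bx\})-V(\bx).
\]
For a side with $p_\pm>q(\bx)$, the corresponding term is a Lipschitz function of $x(t)$ near $t_0$, by Lemma \ref{side}. Now consider a side with $p_\pm\le q(\bx)$. The running cost is locally bounded, so $u$ stays away from $1$. Hence $\dot x\ge b_\infty+(1-u)/p>0$ while $x(t)$ is strictly on this side and near $\bx$. The corresponding term is then non-decreasing. So $\phi$ is locally the sum of a Lipschitz function and a non-decreasing function, and $\dot\phi\ge0$ a.e. where $\dot x=0$.

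Where $\dot x=0$, Lemmas \ref{Ham}(iii) and \ref{side} give $L(u)+c(v)\ge\Hs\ge E$. For a.e. $t$ with $\dot x\ne0$, the point $x(t)$ avoids any given null set, and so $\dot\phi+L(u)+c(v)\ge H=E$. It follows that
\[
t\mapsto D_1(t)\phi(t)+\int_0^tD_1\cdot\big(L(u)+c(v)+\rho B\big)\,ds
\]
is non-decreasing on $[0,T[$. Since $V(0+)=0$ and $V\le B$, letting $t\to T$ gives $V(x(0))\le J$. This proves (i).
\medskip

\noindent{\bf Step 3. The jump condition.} Let $\bx\notin\Omega$, and write $q=q(\bx)$, $\hp=\hp(\bx)$. If a side is not outgoing, its state is stationary and its price equals $\hp$. This is the last assertion of (ii). The left side is stationary or lies in $\Omega^-$, so $p_-\ge q$.

If $p_+>q$, then $\Lambda(\hp,p_+)>q$, and by Lemma \ref{side} a jump of $V$ requires $p_-=q$. If $\hp=p_+\le q$, then $p_-=\hp=p_+=q$. In both cases (\ref{RH}) holds. From now on let $p_+\le q$ and $p_+<\hp$.

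{\it The layer.} Take a peak sequence $m_n$ and put $t_n=x_n^+$. By Lemma \ref{nodip},
\begin{equation}\label{almost}
p_n(s)\ge p_n(y)-o(1)\qquad\text{uniformly for }m_n\le s\le y\le t_n .
\end{equation}
We claim:
\begin{itemize}
\item[$(*)$] along no subsequence is there a flat $y_n\in[m_n,t_n]$ with state $(\bx,A,P)$, $p_+<P<\hp$, such that $P\ne q$ or $p_n'(y_n)=0$.
\end{itemize}
Such a state would be slack. This is clear if $P\le q$. If $P>q$, then (\ref{almost}), (F3) and Lemma \ref{flat} give $V_n(m_n)\to A$, and therefore $E(\bx,A)\le\Hs(\bx,\hp)<\Hs(\bx,P)$. Lemma \ref{plateau}, with $s_n=m_n$, would now give $p_+=P$. This proves $(*)$.

Consider the first point after $m_n$ where $p_n=(\hp+p_+)/2$. By $(*)$, $p_n'<0$ there. Let $]\alpha_n,\beta_n[\,\subset[m_n,t_n]$ be the maximal interval around it on which $p_n'<0$. Each endpoint is $m_n$, $t_n$ or a critical point. Hence both are flat, and $(*)$ gives $p_n(\alpha_n)\to\hp$ and $p_n(\beta_n)\to p_+$. On this interval we use the price as the variable, with inverse $x_n(P)$. Integrating $\cL p_n=g_n$ from $x_n(P)$ to $\beta_n$, we obtain, uniformly in $P$,
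\begin{equation}\label{layer}
\ve x^2|p_n'|\,\Big|_{x=x_n(P)}~=~\int_{p_n(\beta_n)}^Pb_n\,dp+o(1).
\end{equation}
At $P=p_n(\alpha_n)$ the left side tends to zero. Since $b_n\ge b_\infty$,
\begin{equation}\label{defect}
0\le\lim_{n\to\infty}\int(b_n-b_\infty)\,dp=-\int_{p_+}^{\hp}b_\infty(\bx,p)\,dp=(\kappa+\vmax)\,\bx\,\ln\frac{\hp}{p_+}\cdot\big(\Lambda(\hp,p_+)-q\big).
\end{equation}
This proves the inequality in (\ref{RH}).

{\it The equality.} Assume $p_->q$ and $\Lambda(\hp,p_+)>q$. We must show that $V_-=V_+$.

Both sides of (\ref{layer}) are bounded away from zero on compact subsets of $]p_+,\hp[$. Indeed, suppose they tend to zero along $P_n\to P$. Then $P=q$ by $(*)$. But in that case the right side is at least $\int_{p_+}^qb_\infty\,dp+o(1)$, and this integral is positive. Each compact range of prices is therefore crossed within a distance $O(\ve)$. The limit in (\ref{defect}) is positive and the integrand is bounded, so $b_n-b_\infty\ge\delta$ at some point of a fixed compact range. At this point $\xi_n$ is bounded. By (F1), $\xi_n$ is bounded on every compact range, and $V_n$ varies there by $o(1)$.

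For the top of the layer, fix $P_2\in\,]q,\hp[$. By (\ref{almost}), (F3) and Lemma \ref{side}, $V_n(x_n(P_2))\to V_-$.

For the bottom, recall that $\Hs(\bx,p_+)=+\infty$, and fix $P_1\in\,]p_+,\hp[$ with $\Hs(\bx,P_1)>rB$. The integral in (\ref{layer}) at $P_1$ is bounded away from zero. Along a subsequence there are thus $y_n=x_n(P_n)$ with
\[
P_n\to P_0\in\,]p_+,P_1],\qquad \xi_n(y_n)\to\xi_0,\qquad b(\bx,\xi_0,P_0)>0 .
\]
We can then choose $\zeta>\xi_0$ with $H(\bx,\zeta,P_0)>rB$. Since $q\ge p_+>0$, we have $a\bx>1$, and $H$ is non-increasing in $p$ near $\bx$. By (\ref{almost}) and (F4), $\xi_n\le\zeta$ on $[y_n,t_n]$. Hence $V_n(y_n)\to V_+$. Combining the three parts of the layer gives $V_-=V_+$. \qed

\section{Debt capacity and the option to devalue}
We now use (\ref{RH}) to identify the limit. Set
\[
\bar u=L^{-1}(rB),\qquad x_0=\min\Big\{x^*,\ \frac{rB}{(r-\mu)L'(0)}\Big\},\qquad W(x)=\frac{L((r-\mu)x)}r,
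\]
with $L=+\infty$ on $[1,+\infty[$. Thus $W$ is the cost of servicing a safe debt forever. We assume
{\it
\begin{itemize}
\item[{\bf (B)}] $(r-\mu)x^*>\bar u$, \quad $c'(0)>x^*L'(\bar u)$, \quad and $\rho=0$ on $[0,x_0[$.
\end{itemize}}
This allows $\rho\equiv0$. If $x_0<x^*$, it also allows a risk that blows up at $x^*$, as in \cite{CGN}. Convexity gives $(r-\mu)x_0>\bar u$ and $L(u)+c(v)\ge rB+L'(\bar u)(u+x^*v-\bar u)$. In particular {\bf (B)} implies {\bf (A4)}.

Following \cite{BMNP}, the {\it backward solution} $(V_B,p_B)$ is the solution of (\ref{sys0}) for the model without devaluation, with $b>0$, values in $]0,B]\times\,]0,1]$, and limit $(B,\theta(x^*))$ at $x^*$. Its maximal interval is denoted by $]x_B,x^*]$. It does not depend on $c$ or $\vmax$. For small $\theta(x_0)$, Lemma \ref{bw} below shows that the following points are well defined:
\begin{align*}
x_W&=\text{the unique point of $]x_B,x_0[$ where }V_B=W,\\
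x_A&=\max\Big\{x\in\,]x_B,x_0]\ :\ (r+\lambda)x-1\le(\lambda+\mu+\vmax)\,x\,\Lambda(1,p_B(x))\Big\}.
\end{align*}
The first measures the willingness to pay, and the second the ability to pay.

\begin{theorem}\label{cap}
Assume {\bf (A1)}--{\bf (A3)} and {\bf (B)}. There is $\theta_0>0$, depending only on $r,\lambda,\mu,B,L,x^*$, such that the following holds if $\theta(x_0)<\theta_0$. Put $\bx=\min\{x_W,x_A\}$. As $\sigma\to0$, any family of solutions of (\ref{sys})--(\ref{BC}) converges, locally uniformly on $]0,x^*[\,\setminus\{\bx\}$, to
\[
(V,p)=\begin{cases}(V_S,1)&\text{on }[0,\bx],\\ (V_B,p_B)&\text{on }]\bx,x^*].\end{cases}
\]
Here $V_S$ is the least cost among admissible trajectories of $\dot x=(r-\mu)x-u$ that remain in $[0,\bx]$. The limit equilibrium has $v^*\equiv0$.
\end{theorem}

\begin{corollary}\label{back}
In the setting of Theorem \ref{cap}, the following hold.
\begin{itemize}
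\item[(i)] Let $(r+\lambda)\bar u>r-\mu$, and fix $\vmax$. As $\theta(x_0)\to0$,
\[
\bx\to\frac1{r+\lambda},\qquad x_W\to\frac{\bar u}{r-\mu}>\frac1{r+\lambda}\,.
\]
Thus, for small $\theta(x_0)$, one has $\bx<x_W$ and $V$ jumps at $\bx$. If also $\rho\equiv0$ and $\vmax=0$, the equilibrium of \cite[Theorem 4.3]{BMNP}, whose safe region is $[0,x_W]$, is not a limit of stochastic equilibria.
\item[(ii)] Let two economies differ only in $(c,\vmax)$, with $\vmax^1<\vmax^2$ and $\bx^1<x_W$. Then $\bx^1<\bx^2$. Their limits satisfy $V^2\le V^1$ and $p^2\ge p^1$ everywhere, strictly on $]\bx^1,\bx^2[$. If $\vmax^2$ is large enough, then $\bx^2=x_W$.
\end{itemize}
\end{corollary}

We begin with the backward solution.

\begin{lemma}\label{bw}
If $\theta(x_0)$ is small, the backward solution exists and is unique, $x_B>0$, and $b\to0$ as $x\to x_B+$. On $]x_B,x_0]$ one has
\begin{equation}\label{small}
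p_B+V_B'+(B-V_B)\le C\sqrt{\theta(x_0)} .
\end{equation}
There, $V_B-W$ (where finite) and $\Lambda(1,p_B)-q$ are strictly decreasing, and both are positive near $x_B$. All constants depend only on $r,\lambda,\mu,B,L,x^*$.
\end{lemma}
\begin{proof}
We drop the subscript $B$ from $V_B,p_B$.

{\bf 1.} Suppose $x_0<x^*$. For $x\ge x_0$ one has $H(x,pL'(0),p)\ge L'(0)(r-\mu)x\ge rB$. Hence $\tilde u=0$ on the branch $b>0$, and the system reads
\[
x\,(a\ln p-\kappa p)'=a(p-1)+\rho(p-\theta),\qquad \Big(\frac ap-\kappa\Big)xV'=E(x,V).
\]
The function $a\ln p-\kappa p$ increases on $]0,1]$, and each right side increases with its unknown. So the terminal values determine at most one solution. If these values are instead prescribed at a point below $x^*$, the solution to the left of that point has $\theta(x^*)\le p\le1$. Moreover $(\ln p)'\ge-a/((r-\mu)x)$ wherever $p\ge\theta$. It follows that
\[
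\theta(x^*)\le p(x)\le\theta(x)\,(x^*/x)^{a/(r-\mu)},\qquad 0\le B-V(x)\le C\,\theta(x_0)\,(x^*-x).
\]
Letting that point tend to $x^*$ gives a solution with the same bounds. Whether or not $x_0<x^*$, we thus have $\vartheta:=p(x_0)\le C\theta(x_0)$ and $V(x_0)\ge B-C\theta(x_0)\ge B/2$.

{\bf 2.} For $x\le x_0$ we have $\rho=0$. Put $u^\sharp=ax-\kappa xp$, so that $b=(u^\sharp-u)/p$, where $u=\tilde u$. The system is a locally Lipschitz ODE in the region $0<rV<L(u^\sharp)$. Put $w=L^{-1}(rV)$, so that $u\le w<u^\sharp$. Along $\dot x=b$ one computes
\[
\dot p=-a(1-p),\qquad \dot V\le rV,\qquad \dot w\le r(u^\sharp-u),\qquad \dot u^\sharp=\Big(\frac ap-\kappa\Big)(u^\sharp-u)+\kappa ax(1-p).
\]
The bound on $\dot w$ uses $V'/p\le L'(u)\le L'(w)$. Let $z=u^\sharp-w>0$. For $p\le1/2$ we have $a/p-\kappa-r\ge0$, and since $u^\sharp-u\ge z$ we obtain
\begin{equation}\label{pz}
\frac d{dt}(pz)\ge-\mu\,pz-\kappa x\,p\,\dot p .
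\end{equation}
Start from a point $x$ where $p\le1/2$, and let $\tau$ be the time needed to reach $x_0$. Then $e^{a\tau}\le2$, and so $V(x)\ge B/4$. Hence $ax>w\ge L^{-1}(rB/4)=:ax_1$. Multiplying (\ref{pz}) by $e^{\mu t}$ and integrating gives
\[
2\vartheta\,ax^*\ge\frac{\kappa x_1}2\big(p(x)^2-\vartheta^2\big).
\]
For small $\vartheta$, the price therefore never reaches $1/2$ going backward. This shows that $x_B\ge x_1$ and $p\le C\sqrt\vartheta$. Since $V'\le L'(\bar u)p$, (\ref{small}) follows.

{\bf 3.} We have $W'\ge(r-\mu)L'(0)/r$, while $p$ decreases and $q$ increases. This gives both monotonicity claims. By maximality, at $x_B+$ one has $rV=L(u^\sharp)$ and $b=0$. There $(r-\mu)x<u^\sharp<1$. The first inequality gives $V>W$, and the second gives $q<p<\Lambda(1,p)$.
\end{proof}

Since $W(x_0)>B$, the points $x_W$ and $x_A$ are well defined.

\begin{proof}[{\bf Proof of Theorem \ref{cap}}]
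Let $(V,p)$ be any limit given by Theorem \ref{main}.

{\bf Step 1.} On $\Omega^+$ and at rest states, $\ell\le E\le rB$. Hence $\tilde u\le\bar u$ and $x\xi\le x^*L'(\bar u)<c'(0)$, so $\tilde v=0$. At a rest state, $(r-\mu)x\le\tilde u\le\bar u$, so $x<x_0$. A stationary state therefore has price $1$ and cost $W(x)$.

We claim that $\Omega^-$ is empty. The terminal point of a component of $\Omega^-$ is stationary or equal to $0$. Near it $\rho=0$ and $\tilde v=0$, by the above or by Lemma \ref{ends}. The identity $p=\Pi$ gives $p\equiv1$ there. Differentiating $H(x,V',1)=rV$, we get $bV''=\mu V'\ge0$. So $\tilde u$ is non-increasing in $x$, and $b=(r-\mu)x-\tilde u$ is increasing. Hence $b\le-\delta$ near the terminal point. This is impossible at a stationary point, where $b\to0$. At $0$ it gives $\tilde u\to u_0\in\,]0,1[$ and $rV\to L(u_0)-u_0L'(u_0)<0$, which is impossible too.

{\bf Step 2.} By Lemma \ref{class}, every point of $]0,x^*[\,\setminus\Omega^+$ now has a stationary left state. In particular $v^*\equiv0$. Let $y<x_0$ be the largest such point, or $0$ if there is none. By Lemmas \ref{smooth} and \ref{ends}, $(V,p)=(V_B,p_B)$ on $]y,x^*]$. Hence $y\ge x_B>0$. At $y$ we have $p_-=\hp=1$, $V_-=W(y)$ and $p_+<1$. By Lemma \ref{side}, the right state is not a rest state, so $y>x_B$. The monotonicity of $V$ and (\ref{RH}) give
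\[
V_B(y)\ge W(y),\qquad \Lambda(1,p_B(y))\ge q(y),
\]
and at least one of these is an equality. By Lemma \ref{bw}, $y=\min\{x_W,x_A\}=\bx$.

{\bf Step 3.} An equilibrium trajectory starting in $]0,\bx]$ remains there, with $v=\rho=0$. So $p=1$ on this interval. The trajectory is optimal and competes in the definition of $V_S$, so $V=V_S$. The limit thus does not depend on the subsequence. All points other than $\bx$ are regular, by Lemmas \ref{side} and \ref{smooth}. The convergence is therefore locally uniform away from $\bx$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{back}}]
(i) By (\ref{small}), $W(x_W)=V_B(x_W)\to B$, so $x_W\to\bar u/(r-\mu)$. Also $\Lambda(1,p_B)\to0$ uniformly on $]x_B,x_0]$. Since $x_0>1/a$, we have $q(x_0)>0$. For small $\theta(x_0)$ this gives $x_A<x_0$ and $q(x_A)=\Lambda(1,p_B(x_A))\to0$. Thus $x_A\to1/a$. When $\bx<x_W$, one has $V(\bx+)=V_B(\bx)>W(\bx)=V(\bx)$.

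(ii) At $\bx^1$ we have $\Lambda(1,p_B)=q^1>0$, so $q^2<q^1$ there. Hence $x_A^2>\bx^1$, and $\bx^2>\bx^1$. On $[0,\bx^1]$, $V^2\le V^1$ because the state constraint is weaker. On $]\bx^1,\bx^2]$ we have $p^2=1>p^1$ and $V^2\le W\le V_B=V^1$, with $W<V_B$ for $x<\bx^2$. Beyond $\bx^2$ the two limits coincide. Finally, $x_A=x_0$ as soon as $a/(\kappa+\vmax)\le\theta(x^*)$.
\end{proof}

The reason for (ii) can be read from (\ref{defect}). When $\bx<x_W$, the limit in that formula is zero. The borrower thus pays almost all its income and devalues at almost the maximal rate throughout the layer in which the price falls. The layer shrinks to a point as $\sigma\to0$, but its position still depends on $\vmax$.

\begin{thebibliography}{99}

\bibitem{AAFG} M. Aguiar, M. Amador, E. Farhi and G. Gopinath, Crisis and commitment: inflation credibility and the vulnerability to sovereign debt crises, NBER Working Paper 19516, 2013.

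\bibitem{BJ} A. Bressan and Y. Jiang, The vanishing viscosity limit for a system of H-J equations related to a debt management problem, {\it Discrete Contin. Dyn. Syst. Ser. S} {\bf 11} (2018), 793--824.

\bibitem{BMNP} A. Bressan, A. Marigonda, K. T. Nguyen and M. Palladino, A stochastic model of optimal debt management and bankruptcy, {\it SIAM J. Financial Math.} {\bf 8} (2017), 841--873. Theorem numbers refer to arXiv:1609.05983.

\bibitem{BMN} A. Bressan, M. Mazzola and K. T. Nguyen, Markovian solutions to discontinuous ODEs, arXiv:2009.05594.

\bibitem{BN} A. Bressan and K. T. Nguyen, An equilibrium model of debt and bankruptcy, {\it ESAIM Control Optim. Calc. Var.} {\bf 22} (2016), 953--982.

\bibitem{Calvo} G. Calvo, Servicing the public debt: the role of expectations, {\it Amer. Econ. Rev.} {\bf 78} (1988), 647--661.

\bibitem{CGN} R. Capuani, S. Gilmore and K. T. Nguyen, A model of debt with bankruptcy risk and currency devaluation, {\it Minimax Theory Appl.} {\bf 5} (2020), 251--274. Theorem numbers refer to arXiv:1910.00187.

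\bibitem{CK} H. Cole and T. Kehoe, Self-fulfilling debt crises, {\it Rev. Econ. Stud.} {\bf 67} (2000), 91--116.

\bibitem{CD} G. Corsetti and L. Dedola, The mystery of the printing press: monetary policy and self-fulfilling debt crises, {\it J. Eur. Econ. Assoc.} {\bf 14} (2016), 1329--1371.

\bibitem{Daf} C. M. Dafermos, {\it Hyperbolic Conservation Laws in Continuum Physics}, 4th ed., Springer, 2016.

\bibitem{DM} G. Dal Maso, {\it An Introduction to $\Gamma$-Convergence}, Birkh\"auser, 1993.

\bibitem{FP} D. Frankel and A. Pauzner, Resolving indeterminacy in dynamic settings: the role of shocks, {\it Quart. J. Econ.} {\bf 115} (2000), 285--304.

\bibitem{LW} G. Lorenzoni and I. Werning, Slow moving debt crises, {\it Amer. Econ. Rev.} {\bf 109} (2019), 3229--3263.

\bibitem{MN1} A. Marigonda and K. T. Nguyen, A debt management problem with currency devaluation, arXiv:1805.05043.

\bibitem{MN2} A. Marigonda and K. T. Nguyen, Solutions to a system of first order H-J equations related to a debt management problem, arXiv:2102.03884.

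\bibitem{NT} G. Nu\~no and C. Thomas, Monetary policy and sovereign debt vulnerability, working paper, Banco de Espa\~na, 2015.

\end{thebibliography}

\end{document}
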